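# On the Polynomial Learnability of Mixtures of Ranking Models from One Comparison per User

Claude

*Autonomous unpublished manuscript*

## Abstract

When each user reports a single pairwise comparison, a mixture of ranking models reveals only its average win probabilities. These are known to determine a generic mixture of two Bradley–Terry–Luce (BTL) models. We give an algorithm that learns a smoothed mixture of any number $k$ of BTL or Thurstone models, with running time and sample size polynomial in $k$. On $n$ items, it estimates all mixing probabilities and score differences to within $\varepsilon$ from $\mathrm{poly}(k)\,n\log n/\varepsilon^2$ anonymous comparisons. The components may be arbitrarily correlated. Only $\tilde O(k^2)$ items need slightly perturbed scores, and the dependence on the size of the perturbation is polynomial. The guarantee extends to multinomial logistic models with slates of any fixed size. The algorithm computes the quadrics through the rows of the comparison matrix and reads the components off a second fundamental form.

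## 1 Introduction

Preference data are often collected one vote at a time: a visitor sees two items, picks one, and leaves. If the population contains several types of users, the natural model is a mixture with one score vector per type. However, no two votes are known to come from the same type. Even unlimited data reveal only one matrix, the win probabilities averaged over the types.

Efficient algorithms for mixtures usually exploit correlations between several answers of the same user. These give a low-rank tensor whose factors are the components. With one vote per user, that tensor is unavailable.

Zhang, Zhang, Loh and Liang [1] showed, by a computer-assisted argument, that the averaged matrix still determines a generic mixture of two BTL models on at least five items. They asked about more components, and about learning in polynomial time from polynomially many samples. They also suggested that a reduction to linear algebra may not exist for BTL mixtures. We construct such a reduction and use it to solve the smoothed learning problem for any number of components.

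### 1.1 Our results and contributions

Some mixtures are not identifiable [1, 3], so a non-degeneracy condition is necessary. We use smoothed analysis, a quantitative form of genericity.

**Theorem (Informal).** *Take any mixture of $k$ BTL models, or of $k$ Thurstone models, on $n$ items, with bounded scores and mixing probabilities at least $p_0$. Perturb the scores by uniform noise of size $\rho$. If $n\ge Ck^2\log^2(2k/\rho p_0)$, then a polynomial-time algorithm recovers all parameters to within $\varepsilon$, with probability $0.99$, from*
$$\mathrm{poly}(k,1/\rho,1/p_0)\cdot\frac{n\log n}{\varepsilon^2}$$
*anonymous comparisons of uniformly random pairs. The exponents do not depend on $k$.*

There are three contributions.

1. **Polynomial dependence on the number of components.** No separation or incoherence is assumed, and the components may coincide before the perturbation. The dependence on $n$ and $\varepsilon$ is within a logarithm of the minimax lower bound for a single component [22].

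2. **Few perturbed items.** It suffices to perturb a known set of $\tilde O(k^2)$ reference items and compare the other items with them. All other scores may be adversarial.

3. **A linearization.** The rows of the comparison matrix lie on a Minkowski sum of $k$ curves. The second fundamental form of such a sum is diagonal in the directions of the curves. We compute this form stably by solving two linear systems, even when no two rows are close to each other.

### 1.2 Literature review and comparisons

**Mixtures of ranking models.** The closest result is the two-component theorem of [1]; see also the recent survey [2]. Chierichetti et al. [3] and Tang [4] learn two multinomial logistic (MNL) components using slates of several sizes, and Tang lists the case of more components as open.

Guarantees for many components use more information per user. Oh and Shah [5] and Wu et al. [6] need several comparisons from each user. Zhao et al. [7] and Nguyen and Zhang [8] work with complete Plackett–Luce (PL) rankings. For Mallows models, Awasthi et al. [9] asked for smoothed algorithms polynomial in $k$, and Liu and Moitra [10] handle every fixed $k$, again from complete rankings.

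Chawla et al. [11] fit BTL mixtures to aggregated comparisons and check recovery by simulation. Without parametric structure, anonymous binary votes do not identify heterogeneity [12]. We know of no earlier algorithm that provably recovers the components from one comparison per user in time polynomial in $k$.

**Algebraic and spectral methods.** Several of our ingredients have precedents.

- Smoothed analysis is due to Spielman and Teng [13], and the bounded-density model to Beier and Vöcking [14]. Bhaskara et al. [15] applied smoothed analysis to mixtures.
- Fitting polynomials to data and differentiating them to find normal directions is the idea of generalized PCA [16].
- Diagonalizing two random members of a matrix space is Jennrich's method [17]. Yeredor [18] diagonalized Hessians for source separation.
- Our leave-one-out use of leverage scores is related to [19], and singular value thresholding for comparison matrices appears in [21].

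Our problem for BTL amounts to decomposing a sum of $k$ scaled Cauchy matrices with unknown nodes. Liesen and Luce [20] treat a single Cauchy matrix.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map, and $\sigma_k$ for the $k$th largest singular value. Spaces of matrix unknowns carry the Frobenius inner product. The letter $C$ denotes absolute constants.

### 2.1 The BTL and Thurstone models

There are $n$ items and $k$ types, with mixing probabilities $p_1,\dots,p_k\ge p_0>0$. Item $i$ has a score vector $z_i=(z_{i1},\dots,z_{ik})\in[-B,B]^k$, where $B\ge1$.

In the BTL model, a user of type $r$ prefers $i$ to $j$ with probability $c_{ir}/(c_{ir}+c_{jr})$, where $c_{ir}=e^{2z_{ir}}$. In the Thurstone model, the probability is $(1+\operatorname{erf}(z_{ir}-z_{jr}))/2$. We treat both models together, with the following notation.

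| Model | $\tau(u)$ | $f(u)=\tau'(u)$ | $t(u)$ | $\kappa$ | $\Lambda$ | Vote $Y$ |
|---|---|---|---|---|---|---|
| BTL | $\tanh u$ | $\operatorname{sech}^2u$ | $\tanh u$ | $1$ | $e^B$ | $\pm1$ |
| Thurstone | $\int_0^ue^{-v^2}dv$ | $e^{-u^2}$ | $u$ | $0$ | $e^{B^2}$ | $\pm\sqrt\pi/2$ |

The vote on $(i,j)$ is positive when $i$ wins. Its mean is
$$M_{ij}=M(z_i,z_j),\qquad M(z,w)=\sum_{r=1}^kp_r\,\tau(z_r-w_r).$$
With $\omega=2+\kappa$, both models satisfy
$$\tau''=-2tf,\qquad \tau'''=(2\omega t^2-2)f,\qquad t(u)-t(v)=t(u-v)\bigl(1-\kappa t(u)t(v)\bigr).\tag{1}$$

### 2.2 Smoothed learning

Let $R\subseteq[n]$ be a known set of $m$ *reference items*, and let $\phi\ge1$.

**Assumption 1.** The scores of the items in $R$ have a joint density. The conditional density of each of these scores, given the others, is at most $\phi$. The scores outside $R$ are arbitrary and may depend on those in $R$.

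For example, adding independent uniform noise on $[-\rho,\rho]$ to arbitrary scores gives $\phi=\max(1,1/2\rho)$.

**Assumption 2.** Given the scores, the observations are independent. Each consists of a uniform $i\in[n]$, an independent uniform $j\in R$, and the vote of a new user on $(i,j)$. If $i=j$, we put $Y=0$.

The case $R=[n]$ is uniform sampling of pairs. For a failure probability $\delta\in(0,1/2]$, put
$$H=\frac{k\phi\Lambda}{p_0\delta}.$$

## 3 A framework for linearizing mixtures of pairwise comparisons

Set $\eta=H^{-C_0}$ and $L=\lceil C_1B\log(B/\eta)\rceil$, where $C_1$ is fixed in Appendix A.1 and $C_0$ is chosen last.

We write $X\lesssim Y$, or $X=O_*(Y)$, if $|X|\le(HL)^cY$ for an absolute constant $c$ **that does not depend on $C_0$**. We have $H>5$ and $HL\le CC_0H^3$. Hence, for fixed $\gamma>0$, a quantity $O_*(\eta^\gamma)$ is smaller than any prescribed power of $1/(HL)$ once $C_0$ is a large enough absolute constant. We use this finitely many times.

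Put
$$m_1=\lceil600kL/\delta\rceil,\qquad m_2=m_1^2,\qquad K=2m_2^4(6k^3L^2\phi)^3.$$
All three are $\lesssim1$. We assume $m\ge m_2$.

### 3.1 Differentiating at an item

Let $\Omega=\{u\in\mathbb C:|\operatorname{Re}u|<B+1,\ |\operatorname{Im}u|<1/3\}$. For $q\in\{1,2\}$, let $\mathcal F_q$ consist of the functions
$$F(z)=\sum_{U\subseteq[k],\,|U|\le q}F_U(z_U),$$
where each $F_U$ is bounded and holomorphic on $\Omega^U$ and real at real points. Let $\|F\|$ be the infimum of $\sum_U\sup|F_U|$ over such decompositions.

**Definition 3.1.** An item $i\in S\subseteq R$ is *$q$-regular in $S$* if, for every multi-index $\nu$ with $|\nu|\le3$, there are weights $g\in\mathbb R^{S\setminus\{i\}}$ with $\|g\|_1\le K$ and
$$\Bigl|\partial^\nu F(z_i)-\sum_jg_jF(z_j)\Bigr|\le K\eta\|F\|\qquad\text{for all }F\in\mathcal F_q.$$
We say that $g$ *represents* $\partial^\nu$ at $i$.

At a regular item, we may differentiate identities that are known only on the finite set $S$:
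$$|\partial^\nu F(z_i)|\lesssim\max_{j\in S\setminus\{i\}}|F(z_j)|+\eta\|F\|.\tag{2}$$

A *frame* consists of distinct items $a,b$ and sets $\{a,b\}\subseteq I\subseteq J\subseteq R$ with $|I|=m_1$ and $|J|=m_2$. It is *good* if:

- **(G1)** $a$ and $b$ are 1-regular in $I$;
- **(G2)** every item of $I$ is 1-regular in $J$;
- **(G3)** $a$ and $b$ are 2-regular in $J$;
- **(G4)** the numbers $0,|z_{a1}-z_{b1}|,\dots,|z_{ak}-z_{bk}|$ are pairwise at least $\delta/(160k^2\phi)$ apart.

**Lemma 3.2.** *Under Assumption 1, a uniformly random frame, independent of the scores, is good with probability at least $1-\delta/20$.*

This is the only place where the randomness of the scores is used.

### 3.2 Global recovery

For a linear map $A$, let $\ker_\gamma A$ be the span of the eigenvectors of $A^\top A$ with eigenvalue at most $\gamma^2$.

**Algorithm 1.** The input is a frame and an estimate $\hat M\in[-1,1]^{R\times R}$. Put $\hat\Phi_i=(\hat M_{ij}-\hat M_{aj})_{j\in J}$.

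1. **Quadrics.** For symmetric $G\in\mathbb R^{J\times J}$ and $g\in\mathbb R^J$, consider
$$(G,g)\mapsto\bigl(\hat\Phi_i^\top G\hat\Phi_i-g^\top\hat\Phi_i\bigr)_{i\in J}.$$
Let $\mathcal N_1$ be $\ker_{\eta^{1/2}}$ of this map.

2. **Tangent space.** Map $\ell\in\mathbb R^I$ to the list consisting of $\sum_i\ell_i$ and the numbers $\sum_i\ell_i\,g^\top\hat\Phi_i$, where $(G,g)$ runs over an orthonormal basis of $\mathcal N_1$. Let $\mathcal N_2$ be $\ker_{\eta^{1/4}}$ of this map. Next consider
$$\mathcal N_2\to\mathbb R^J,\qquad\ell\mapsto\Bigl(\sum_i\ell_i\hat M_{ij}\Bigr)_{j\in J}.\tag{3}$$
Let $\ell^1,\ell^2,\dots$ be its right singular vectors with singular value above $\eta^{1/16}$. Let $\hat W$ have their images as columns.

3. **Second fundamental form.** Draw independent standard Gaussian elements $(G,g)$ and $(G',g')$ of $\mathcal N_1$. For each eigenvector $y$ of $(\hat W^\top G\hat W)^{-1}\hat W^\top G'\hat W$, put $\ell=\sum_sy_s\ell^s$ and compute
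$$\Bigl(\sum_i\ell_i\hat M_{ij}\Big/\sum_i\ell_i\hat M_{ia}\Bigr)_{j\in R}.\tag{4}$$
Each such vector estimates $(f(z_{jr}-z_{ar}))_{j\in R}$ for one type $r$.

4. **Scores.** Repeat with $b$ in place of $a$. Locate each item from its distances to $a$ and $b$. Find the orientations and mixing probabilities by least squares, as in Appendix A.3.

**Theorem 3.3.** *Suppose that the frame is good and $|\hat M_{ij}-M_{ij}|\le\eta$ on $J\times J$. With probability at least $1-\delta/10$, Algorithm 1 returns $\hat p$ and $\hat z_j\in[-2B,2B]^k$, $j\in R$, with the following properties after relabeling the types. First, $\|\hat p-p\|_\infty\lesssim\eta^{1/8}$. Second,*
$$\|\hat z_j-(z_j-z_a)\|_\infty\lesssim\eta^{1/8}$$
*for every $j\in R$ such that $\max_{i\in I}|\hat M_{ij}-M_{ij}|\le\eta$.*

### 3.3 Local stability

To reach arbitrary accuracy at the rate $\varepsilon^{-2}$, we also need a lower bound on the Jacobian of the model.

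**Theorem 3.4.** *Suppose that $a$ is 2-regular in $J$. Let $\Delta\in\mathbb R^k$ and $\alpha\in\mathbb R^{n\times k}$, with $\alpha_{as}=0$ for all $s$, and put*
$$E_{jl}=\sum_s\bigl[(\alpha_{js}-\alpha_{ls})f(z_{js}-z_{ls})+\Delta_s\tau(z_{js}-z_{ls})\bigr].$$
*Then, for all $i\in[n]$ and $r\in[k]$,*
$$|\alpha_{ir}|+|\Delta_r|\lesssim\max\bigl\{|E_{jl}|:j\in J\cup\{i\},\ l\in J\setminus\{a\}\bigr\}.$$

The proofs for this section are in Appendix A.

## 4 Polynomial learning of mixtures of ranking models

**Table 1: Summary of results with one observation per user**

| Components | Observation | Previous work | This work (smoothed) |
|---|---|---|---|
| BTL or PL | order of one pair | identifiability for $k=2$ [1] | learning, polynomial in $k$ |
| Thurstone | order of one pair | none known to us | learning, polynomial in $k$ |
| MNL | choice from one slate | $k=2$ [1, 3, 4] | learning, polynomial in $k$ |

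Running times count arithmetic operations. Spectral decompositions and linear programs are needed only to inverse-polynomial precision.

### 4.1 Mixtures of BTL and Thurstone models

**Theorem 4.1.** *There are an absolute constant $C$ and an algorithm with the following property. Suppose that Assumptions 1 and 2 hold, that $\varepsilon\in(0,1)$, and that*
$$m\ge C\,(kB\log H/\delta)^2.$$
*Given $k,B,\phi,p_0,\delta,\varepsilon$ and $\lceil H^Cn\log n/\varepsilon^2\rceil$ observations, the algorithm runs in time $(nH/\varepsilon)^C$. With probability at least $1-\delta$ over the scores, the observations and its own randomness, its output satisfies, after relabeling the types,*
$$|\hat p_r-p_r|\le\varepsilon,\qquad|(\hat z_{ir}-\hat z_{jr})-(z_{ir}-z_{jr})|\le\varepsilon\qquad\text{for all }i,j\in[n],\ r\in[k].$$

*Proof sketch.* The full proof is in Appendix B.1. Singular value thresholding estimates most entries of $M$ on $R\times R$, and therefore all entries on a random frame. Theorem 3.3 then locates most reference items. Averaging the weights of Definition 3.1 over frames gives linear statistics that locate every item. Averaging Theorem 3.4 in the same way gives a left inverse of the Jacobian with small entries, which defines a contracting iteration. ∎

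**Remark 4.2.** An upper bound on $k$ may be used in place of $k$, since Step 2 finds the number of components. If $M$ is known exactly, the same proof gives accuracy $\varepsilon$ in time polynomial in $n$, $H$ and $\log(1/\varepsilon)$.

### 4.2 Mixtures of MNL and PL models

The relative order of two items in a PL ranking follows the BTL model with the same weights. Theorem 4.1 therefore learns PL mixtures from one pair per ranking.

In an MNL model, a user of type $r$ chooses $i$ from a slate $S$ with probability $c_{ir}/\sum_{j\in S}c_{jr}$.

**Corollary 4.3.** *Let $s\ge3$ and $\Lambda=e^B$. Suppose that Assumption 1 holds and*
$$m\ge s+C\bigl(k(B+\log s)\log(sH)/\delta\bigr)^2.$$
*Then the conclusion of Theorem 4.1 holds for mixtures of $k$ MNL models, using $(sH)^Cn\log n/\varepsilon^2$ anonymous choices from non-adaptively chosen slates of size exactly $s$. The running time is $(nsH/\varepsilon)^C$.*

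## 5 Conclusion and discussion

For smoothed BTL, Thurstone and MNL mixtures, efficient recovery of the user types does not require linking any two answers to the same person.

Our exponents are large, and we have not tried to optimize them. The guarantee holds with high probability over the perturbation, and does not describe the exceptional mixtures.

Counting parameters shows that order $k$ reference items are necessary. We use $\tilde O(k^2)$, because Step 1 must detect an interaction between every pair of types. It is open whether this gap reflects a computational barrier. It is also open whether a polynomial bound holds for link functions that lack the addition law in (1).

# Supplementary Material

## A Supplementary material for Section 3

In both models, $|\tau|\le2$ on the strip $|\operatorname{Im}u|<2/3$. For $v\in[-B,B]$, the functions $f$, $1/f$ and $t$ are $O_*(1)$ on $\Omega-v$. On $[-2B,2B]$ we have $t'=1-\kappa t^2\gtrsim1$.

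### A.1 Proof of Lemma 3.2

**Step 1: Polynomial approximation.** Let $\mathcal P_q$ be spanned by the monomials that involve at most $q$ variables and have degree less than $L$ in each. Its dimension is $D\le(kL)^q$.

A function that is holomorphic and bounded by $1$ inside the Bernstein ellipse of parameter $\varrho$ has $i$th Chebyshev coefficient at most $2\varrho^{-i}$ in absolute value [23, Theorem 8.1]. The ellipse for $[-B,B]$ with $\varrho=1+1/(4B)$ lies in $\Omega$. Applying the bound in each variable, a holomorphic function bounded by $1$ on $\Omega^2$ has coefficients
$$|c_{ij}|\le4\varrho^{-i-j}.\tag{5}$$

Derivatives of order at most three of $T_i(u/B)T_j(v/B)$ are bounded by $(1+i+j)^6$ on $[-B,B]^2$, by Markov's inequality for polynomials. Dropping the terms with $\max(i,j)\ge L$ thus changes the function and these derivatives by at most $CB^8e^{-L/(10B)}$.

Choose $C_1$ large. Then every $F\in\mathcal F_q$ is within $\eta\|F\|$ of an element of $\mathcal P_q$ on $[-B,B]^k$, together with its derivatives of order at most three.

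**Step 2: Values.** Fix $S\subseteq R$ with $D<|S|\le m_2$. We show that a uniform $i\in S$ fails to be $q$-regular in $S$ with probability at most $3D/|S|$.

The scores have a joint density. So, almost surely, evaluation at any $D$ items is injective on $\mathcal P_q$. The numbers
$$\max_{0\ne P\in\mathcal P_q}\frac{P(z_i)^2}{\sum_{j\in S}P(z_j)^2},\qquad i\in S,$$
are the diagonal entries of an orthogonal projection of rank $D$. At most $2D$ of them exceed $1/2$.

For each $i$, apply Gram–Schmidt to the monomials, using the inner product $\sum_{j\in S\setminus\{i\}}P(z_j)P'(z_j)$. This gives an orthonormal basis $P_1,\dots,P_D$ that does not depend on $z_i$. If the $i$th diagonal entry is at most $1/2$, then evaluation at $z_i$ has norm at most $1$ for this inner product. That is,
$$\sum_eP_e(z_i)^2\le1.\tag{6}$$

**Step 3: Derivatives.** Fix $i,e,r$ and a multi-index $\nu$ with $|\nu|\le2$. Condition on all scores in $R$ except $z_{ir}$. As a polynomial in $z_{ir}$, the quantity $\partial^\nu P_e(z_i)$ is either zero or has fewer than $L$ complex roots. In the second case, $z_{ir}$ is within $\xi$ of a root with probability at most $2L\phi\xi$. Outside this event, the formula for the logarithmic derivative gives
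$$|\partial_r\partial^\nu P_e(z_i)|\le(L/\xi)\,|\partial^\nu P_e(z_i)|.$$
This inequality also holds in the first case.

There are at most $3k^3D$ triples $(e,r,\nu)$. With $\xi=1/(6k^3L\phi|S|)$, all these inequalities hold except with probability $D/|S|$. Together with (6), they give $\sum_e(\partial^\nu P_e(z_i))^2\le(L/\xi)^6$ for $|\nu|\le3$.

The weights $g_j=\sum_e\partial^\nu P_e(z_i)P_e(z_j)$ represent $\partial^\nu$ exactly on $\mathcal P_q$, and
$$\|g\|_1\le\sqrt{|S|}\,(L/\xi)^3\le K/2.$$
By Step 1, their error on $F\in\mathcal F_q$ is at most $(1+K/2)\eta\|F\|\le K\eta\|F\|$. This proves the claim made in Step 2.

**Step 4: Frames.** Conditions (G1)–(G3) fail with total probability at most
$$\frac{6kL}{m_1}+\frac{3m_1kL}{m_2}+\frac{6(kL)^2}{m_2}\le\frac{15kL}{m_1}\le\frac\delta{40}.$$
Condition (G4) concerns at most $k^2$ pairs. Conditioning on all but one score shows that each fails with probability at most $4\phi\cdot\delta/(160k^2\phi)$. This contributes another $\delta/40$. ∎

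### A.2 Two identities for the link function

Put $\gamma_d=(d+1)(d+2)/2$ for BTL and $\gamma_d=2^d/d!$ for Thurstone. Then
$$\frac{f(u-v)}{1-\kappa t(u)t(v)}=f(u)f(v)\sum_{d\ge0}\gamma_d\,t(u)^dt(v)^d.\tag{7}$$
For BTL this follows from $f(u-v)=f(u)f(v)/(1-t(u)t(v))^2$. For Thurstone it is the expansion of $e^{2uv}$.

**Lemma A.1.** *Let $|u|,|v|\le2B$, and put $x(u)=\bigl(f(u),(tf)(u),f(u-v),(tf)(u-v)\bigr)$.*

*(i) The function*
$$\psi_v(u)=f(u)f(v)\sum_{d\ge1}\gamma_d\,t(u)^{d+1}t(v)^d$$
*is both a linear form and a quadratic form in $x(u)-x(0)$. The coefficients depend only on $v$ and are $O_*(1)$.*

*(ii) There are numbers $\lambda_d(v)$, with $\lambda_0(v)=f(v)$ and $\sum_d\lambda_d(v)^2/\gamma_d\le4$, such that*
$$\tau(u-v)+\tau(v)=f(u)\sum_{d\ge0}\lambda_d(v)\,t(u)^{d+1}.$$

*Proof.* Write $t=t(u)$, $s=t(v)$ and $y=t(u-v)$.

(i) Let $N(x)=x_2x_3-x_1x_4-sx_1x_3+\kappa sx_2x_4$. By (1),
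$$N(x(u))=f(u)f(u-v)(t-y-s+\kappa sty)=0.$$
The differential of $N$ at $x(0)=(1,0,f(v),-sf(v))$ is the linear form
$$N_1(x)=f(v)(1-\kappa s^2)x_2-sx_3-x_4,$$
which vanishes at $x(0)$. Since $s+y=t(1-\kappa s^2)/(1-\kappa st)$, equation (7) gives $N_1(x(u))=-(1-\kappa s^2)\psi_v(u)$. Therefore
$$(1-\kappa s^2)\psi_v(u)=-N_1(x(u)-x(0))=N(x(u)-x(0)).$$
Divide by $1-\kappa s^2\gtrsim1$.

(ii) For BTL, the left side equals $t(1-s^2)/(1-st)$. So $\lambda_d$ is the coefficient of $t^d$ in $(1-s^2)/((1-st)(1-t^2))$, namely $(1-s^2)(s^d+s^{d-2}+\cdots)$. Thus $\lambda_0=f(v)$ and $|\lambda_d|\le1$. The bound follows from $\sum_d1/\gamma_d=2$.

For Thurstone, the $\lambda_d$ are the Taylor coefficients of $\int_0^1F_\theta\,d\theta$, where $F_\theta(u)=e^{u^2-(\theta u-v)^2}$. In particular, $\lambda_0=f(v)$. For an entire function $F=\sum_da_du^d$, integration in polar coordinates gives
$$\sum_d\frac{|a_d|^2}{\gamma_d}=\frac2\pi\int_{\mathbb C}|F(u)|^2e^{-2|u|^2}\,dA(u).$$
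For $F_\theta$, the right side is
$$\frac2\pi\iint e^{-2(\theta x-v)^2-2(2-\theta^2)y^2}\,dx\,dy=\frac1{\theta\sqrt{2-\theta^2}}\le\frac1\theta.$$
Minkowski's inequality gives $(\sum_d\lambda_d^2/\gamma_d)^{1/2}\le\int_0^1\theta^{-1/2}d\theta=2$. ∎

### A.3 Proof of Theorem 3.3

We begin with three observations.

**Numerical kernels.** Suppose $\|\hat A-A\|\lesssim\gamma^2$, where $\gamma\le1$. Every unit vector $x\in\ker_\gamma\hat A$ has $\|Ax\|\lesssim\gamma$. Conversely, if $\|x\|\lesssim1$ and $\|Ax\|\lesssim\gamma^2$, then
$$\operatorname{dist}(x,\ker_\gamma\hat A)\le\|\hat Ax\|/\gamma\lesssim\gamma.$$
We apply this to Steps 1 and 2 of the algorithm, with $A$ obtained by substituting $M$ for $\hat M$. In Step 2, the basis of $\mathcal N_1$ stays fixed in this substitution.

**Conditioning.** If $h$ is $f$, $\tau$ or $1-\tau$, then
$$\sigma_k\Bigl(\bigl(h(z_{jr}-z_{ar})\bigr)_{j\in J\setminus\{a\},\,r\in[k]}\Bigr)\gtrsim1.\tag{8}$$
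Indeed, let $F(z)=\sum_rx_rh(z_r-z_{ar})$. Either $\partial_rF(z_a)=\pm x_r$ or $\partial_r^2F(z_a)=-2x_r$. So (2) gives $\|x\|\lesssim\max_{j\in J\setminus\{a\}}|F(z_j)|+\eta\|x\|$, and the last term can be absorbed.

**Functions of one type.** Define
$$\Phi(z)=\bigl(M(z,z_j)-M(z_a,z_j)\bigr)_{j\in J},\qquad\Phi_g=g^\top\Phi\in\mathcal F_1,\qquad Q_G=\Phi^\top G\Phi\in\mathcal F_2.$$
Let $j\in I$, $r\in[k]$ and $h\in\{f,tf,t^2f\}$. We claim that there is $g$ with $\|g\|\lesssim1$ and
$$\Phi_g(z)=h(z_r-z_{jr})-h(z_{ar}-z_{jr})+O_*(\eta)\qquad\text{on }[-B,B]^k.\tag{9}$$
By (G2), there are weights on $J$ representing $(-\partial_r)^d$ at $j$, for $d=1,2,3$. Applied to $w\mapsto M(z,w)$, they give $p_r\tau^{(d)}(z_r-z_{jr})+O_*(\eta)$. By (1), $h$ is a fixed linear combination of $\tau',\tau'',\tau'''$. Dividing by $p_r$ and subtracting the value at $z_a$ proves (9).

**Step 1: The quadrics.** Let $T\in\mathbb R^{J\times k}$ be the Jacobian of $\Phi$ at $z_a$. Then $T_{jr}=p_rf(z_{jr}-z_{ar})$, and $\sigma_k(T)\gtrsim1$ by (8). Define a linear map $\mathsf h:\mathcal N_1\to\mathbb R^k$ by
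$$\mathsf h(G,g)_r=\tfrac12\partial_r^2\Phi_g(z_a).$$

For a unit vector $(G,g)\in\mathcal N_1$, the function $Q_G-\Phi_g$ has norm $O_*(1)$ and is $O_*(\eta^{1/2})$ on $J$. By (G3) and (2), its first and second derivatives at $z_a$ are $O_*(\eta^{1/2})$. Now $\Phi(z_a)=0$, and the Hessian of $\Phi_g$ is diagonal. Hence
$$\nabla\Phi_g(z_a)=O_*(\eta^{1/2}),\qquad T^\top GT=\operatorname{diag}\mathsf h(G,g)+O_*(\eta^{1/2}).\tag{10}$$

We next exhibit elements of $\mathcal N_1$. Suppose that $F$ is both a linear form and a quadratic form, with coefficients $O_*(1)$, in a bounded number of the functions $h(z_r-z_{jr})-h(z_{ar}-z_{jr})$ from (9). Then some $(G,g)$ of norm $O_*(1)$ has both $Q_G$ and $\Phi_g$ within $O_*(\eta)$ of $F$. Projecting it onto $\mathcal N_1$, we get
$$(G,g)\in\mathcal N_1,\qquad\|(G,g)\|\lesssim1,\qquad\Phi_g=F+O_*(\eta^{1/2})\ \text{ on }[-B,B]^k.\tag{11}$$
This applies to two families:

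- $F(z)=\psi_v(z_r-z_{ar})$, with $v=z_{jr}-z_{ar}$ and $j\in I$, by Lemma A.1(i);
- $F(z)=(t^2f)(z_r-z_{ar})$, because $t^2f=(tf)^2-(f-1)\,t^2f$.

For the second family, applying (2) to $\Phi_g-F$ gives $\mathsf h(G,g)=e_r+O_*(\eta^{1/2})$. Thus $\sigma_k(\mathsf h)\gtrsim1$.

**Step 2: The tangent space.** For $\ell\in\mathbb R^I$, define $\mathsf c(\ell)\in\mathbb R^k$ by
$$\mathsf c(\ell)_r=\sum_i\ell_i\,(tf)(z_{ir}-z_{ar}).$$
By (G1), some $\ell$ represents $\partial_r$ at $a$. It satisfies $\sum_i\ell_i=O_*(\eta)$ and $\mathsf c(\ell)=e_r+O_*(\eta)$. By (10), it also satisfies $\sum_i\ell_i\Phi_g(z_i)=O_*(\eta^{1/2})$ for all unit vectors $(G,g)\in\mathcal N_1$. So it lies within $O_*(\eta^{1/4})$ of $\mathcal N_2$. It follows that
$$\sigma_k(\mathsf c|_{\mathcal N_2})\gtrsim1.\tag{12}$$

Conversely, every element of $\mathcal N_2$ acts on $M$ as a directional derivative at $z_a$. Precisely, we claim that for every unit vector $\ell\in\mathcal N_2$ and every $w\in[-B,B]^k$,
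$$\sum_i\ell_iM(z_i,w)=\sum_r\mathsf c(\ell)_r\,p_rf(w_r-z_{ar})+O_*(\eta^{1/8}).\tag{13}$$

Fix $r$, and put $u_i=z_{ir}-z_{ar}$ and $\mu_d=\sum_i\ell_if(u_i)t(u_i)^{d+1}$. Thus $\mu_0=\mathsf c(\ell)_r$. By (11),
$$\sum_i\ell_i\psi_{u_j}(u_i)=O_*(\eta^{1/4})\qquad\text{for every }j\in I.$$
Multiply by $\ell_jt(u_j)$ and sum over $j\in I$. The result is a sum of squares:
$$\sum_{d\ge1}\gamma_d\mu_d^2\lesssim\eta^{1/4}.$$
For $v=w_r-z_{ar}$, Lemma A.1(ii) gives
$$\sum_i\ell_i\tau(u_i-v)=f(v)\mu_0-\tau(v)\sum_i\ell_i+\sum_{d\ge1}\lambda_d(v)\mu_d.$$
The second term is $O_*(\eta^{1/4})$. The third is $O_*(\eta^{1/8})$, by Cauchy–Schwarz. Multiplying by $p_r$ and summing over $r$ proves (13).

By (13), the map (3) equals $T\mathsf c+O_*(\eta^{1/8})$. By (12), it has $k$ singular values $\gtrsim1$, and the others are $O_*(\eta^{1/8})$. The algorithm therefore keeps exactly $k$ vectors $\ell^1,\dots,\ell^k$. Let $P$ be the matrix with columns $\mathsf c(\ell^s)$. Then
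$$\hat W=TP+O_*(\eta^{1/8}),\qquad\|P\|\lesssim1,\qquad\|P^{-1}\|\lesssim1.$$
The last bound follows from $\sigma_k(\hat W)\gtrsim1$ and $\|T\|\lesssim1$.

**Step 3: Separating the types.** Let $h=\mathsf h(G,g)$ and $h'=\mathsf h(G',g')$. These are independent centered Gaussian vectors whose covariance has least eigenvalue $\gtrsim1$. With probability at least $1-\delta/20$, both Gaussian elements of $\mathcal N_1$ have norm $O_*(1)$, and
$$|h_r|\gtrsim1,\qquad|h'_r/h_r-h'_s/h_s|\gtrsim1\quad(r\ne s).$$
This follows from the bound on a Gaussian density and a union bound, after conditioning on $h$ for the second inequality.

By (10), $\hat W^\top G\hat W=P^\top\operatorname{diag}(h)P+O_*(\eta^{1/8})$, and likewise for $G'$. Hence
$$P\,(\hat W^\top G\hat W)^{-1}\hat W^\top G'\hat W\,P^{-1}=\operatorname{diag}(h'_r/h_r)+O_*(\eta^{1/8}).$$
The Gershgorin discs of this real matrix are disjoint, so its eigenvalues are simple and real. Let $y$ be a unit eigenvector in Step 3 of the algorithm, belonging to the $r$th disc. The eigenvalue equation gives $(Py)_s=O_*(\eta^{1/8})$ for $s\ne r$, and therefore $|(Py)_r|\gtrsim1$.

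Apply (13) to $\ell=\sum_sy_s\ell^s$, for which $\mathsf c(\ell)=Py$, and recall that $f(0)=1$. For every $j$ as in the theorem, the $j$th entry of (4) is
$$f(z_{jr}-z_{ar})+O_*(\eta^{1/8}).$$
This includes every $j\in J$. The same argument applies to $b$.

**Step 4: Scores and mixing probabilities.** Since $t(u)/u$ is nonincreasing for $u>0$, we have, for $0\le u\le v\le2B$,
$$f(u)-f(v)=\int_u^v2tf\ \ge\ f(2B)\frac{t(2B)}{2B}(v^2-u^2)\ \gtrsim\ v^2-u^2.$$
Clip the estimates to $[f(2B),1]$ and invert $f$. This gives $(z_{jr}-z_{ar})^2$ and $(z_{jr}-z_{br})^2$ to within $O_*(\eta^{1/8})$.

Both runs estimate the distances $d_r=|z_{ar}-z_{br}|$. By (G4), sorting these distances matches the types of the two runs. With $\epsilon_r=\operatorname{sign}(z_{br}-z_{ar})$, we obtain
$$y_{jr}:=\frac{(z_{jr}-z_{ar})^2-(z_{jr}-z_{br})^2+d_r^2}{2d_r}=\epsilon_r(z_{jr}-z_{ar})$$
to within $O_*(\eta^{1/8})$.

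Finally, $M_{ja}=\sum_r\epsilon_rp_r\tau(y_{jr})$ for $j\in J$. By (8), least squares on the estimated quantities recovers each $\epsilon_rp_r$ to within $O_*(\eta^{1/8})$. Since $p_r\ge p_0$, this determines $\epsilon_r$ and estimates $p_r$. Multiply the estimates of $y_{jr}$ by $\epsilon_r$ and clip them to $[-2B,2B]$. ∎

### A.4 Proof of Theorem 3.4

Let $\mu$ be the largest of the numbers $|\Delta_s|$ and $|\alpha_{js}|$ with $j\in J\cup\{i\}$. Let $\vartheta$ be $\eta\mu$ plus the maximum in the statement. It suffices to show $\mu\lesssim\vartheta$, since the term $\eta\mu$ can then be absorbed. Write $f_s(z)=f(z_s-z_{as})$ and $t_s(z)=t(z_s-z_{as})$.

**Step 1: The variation $\alpha$ comes from analytic functions.** Let $d\in\{1,2\}$, and let $g$ represent $(-\partial_r)^d$ at $a$. For $j\in J\cup\{i\}$,
$$\sum_lg_lE_{jl}=\alpha_{jr}\tau^{(d+1)}(z_{jr}-z_{ar})-U_{rd}(z_j)+O_*(\eta\mu),$$
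where
$$U_{rd}(z)=\sum_{l,s}g_l\alpha_{ls}f(z_s-z_{ls})-\Delta_r\tau^{(d)}(z_r-z_{ar})$$
belongs to $\mathcal F_1$ and has norm $O_*(\mu)$. By (1), $\tau'''+\omega t\tau''=-2f$. Hence
$$\alpha_{jr}=A_r(z_j)+O_*(\vartheta),\qquad\text{where }A_r=-\frac{U_{r2}+\omega t_rU_{r1}}{2f_r}.$$
Each term of $A_r$ depends on $z_r$ and at most one other coordinate. Also $\|A_r\|\lesssim\mu$ and $A_r(z_a)=O_*(\vartheta)$.

**Step 2: Differentiating in the second item.** For $j\in J\cup\{i\}$, the function
$$\Psi_j(w)=\sum_s\bigl[(\alpha_{js}-A_s(w))f(z_{js}-w_s)+\Delta_s\tau(z_{js}-w_s)\bigr]$$
lies in $\mathcal F_2$ and has norm $O_*(\mu)$. For $l\in J\setminus\{a\}$, we have $\Psi_j(z_l)=E_{jl}+O_*(\vartheta)=O_*(\vartheta)$. By (2), $\partial_r\Psi_j(z_a)$ and $\partial_r^2\Psi_j(z_a)$ are $O_*(\vartheta)$.

Fix $r$, and put
$$x_s=\partial_rA_s(z_a)+\mathbf 1_{s=r}\Delta_r,\qquad y_s=\partial_r^2A_s(z_a),\qquad\chi=2x_r-\Delta_r.$$
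These numbers are $O_*(\mu)$ by Cauchy's estimates. By (1), the two derivative bounds read as follows, with all functions evaluated at $z_j$:
$$2t_rf_r\,\alpha_{jr}=\sum_sx_sf_s+O_*(\vartheta),\tag{14}$$
$$(2\omega t_r^2-2)f_r\,\alpha_{jr}=\sum_sy_sf_s+2\chi t_rf_r+O_*(\vartheta).\tag{15}$$

**Step 3: Differentiating in the first item.** Eliminating $\alpha_{jr}$ shows that
$$\Pi=(\omega t_r^2-1)\sum_sx_sf_s-t_r\sum_sy_sf_s-2\chi t_r^2f_r$$
is $O_*(\vartheta)$ on $J$. This function lies in $\mathcal F_2$ and has norm $O_*(\mu)$. By (2), its Taylor coefficients of order at most three in $u=z-z_a$ are $O_*(\vartheta)$. Since $f(u)=1-u^2+O(u^4)$ and $t(u)=u+O(u^3)$, they include the following, where $s\ne r$.

| Monomial | $1$ | $u_s^2$ | $u_r^2$ | $u_r$ | $u_ru_s^2$ |
|---|---|---|---|---|---|
| Coefficient | $-\sum_lx_l$ | $x_s$ | $\omega\sum_lx_l+x_r-2\chi$ | $-\sum_ly_l$ | $y_s$ |

Thus $\chi$ and all the $x_l$ and $y_l$ are $O_*(\vartheta)$. So is $\Delta_r=2x_r-\chi$.

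Subtracting (15) from $\omega t_r$ times (14) now gives $2f_r\alpha_{jr}=O_*(\vartheta)$. Since $f_r\gtrsim1$, and $r$ and $j$ were arbitrary, we conclude that $\mu\lesssim\vartheta$. ∎

## B Supplementary material for Section 4

### B.1 Proof of Theorem 4.1

Once $C_0$ is fixed, $L\le CB\log H$. The hypothesis therefore gives $m\ge m_2$.

Put $\beta=\eta^4\varepsilon$. Use three independent batches of $N=\lceil n\log(nH)/\beta^2\rceil$ observations, which is within the stated budget. From each batch, form
$$A=\frac{nm}N\sum Y\,e_ie_j^\top\in\mathbb R^{[n]\times R}.$$
This is an unbiased estimate of $M$ on $[n]\times R$. Call the three matrices $A^{(1)},A^{(2)},A^{(3)}$.

Draw an independent uniform frame. By Lemma 3.2 and Markov's inequality, with probability at least $1-3\delta/20$ the frame is good and
$$\mathbb P(\text{the frame is good}\mid\text{the scores and }a)\ge1/2.\tag{16}$$

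**Concentration.** Let $\mathcal W_i$ be the set of matrices $W\in\mathbb R^{[n]\times R}$ with
$$|W_{jl}|\le\frac{\mathbf 1_{j\in\{i,a\}}}m+\frac{\mathbf 1_{j\in R}}{m^2}.$$
Such a matrix satisfies $\sum|W_{jl}|\le3$, $\max|W_{jl}|\le2/m$ and $\|W\|_F^2\le6/m$.

We use the matrix Bernstein inequality [24]. Let $X_s$ be independent centered $d\times d$ matrices with $\|X_s\|\le U$. Suppose that $\sum\mathbb EX_sX_s^\top$ and $\sum\mathbb EX_s^\top X_s$ have norm at most $V$. Then $\|\sum X_s\|\le C(\sqrt{Vx}+Ux)$ with probability at least $1-2de^{-x}$.

For the block $R\times R$ of $A$, take $U=2nm/N$ and $V=nm^2/N$. For the scalar $\langle W,A\rangle$ with fixed $W\in\mathcal W_i$, take $U=4n/N$ and $V=6n/N$. Each of the following bounds then fails with probability at most $(nH)^{-3}$:
$$\|(A-M)_{R\times R}\|\le Cm\beta,\qquad|\langle W,A-M\rangle|\le C\beta.\tag{17}$$

**Step 1: Most reference items.** In this step, restrict all matrices to $R\times R$. Expanding $\tau(u-v)$ by (5) shows that $M$ has nuclear norm $\|M\|_*\le CB^2m$.

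Let $\lambda=Cm\beta$ be the first bound in (17). Obtain $\hat M$ from $A^{(1)}$ by replacing each singular value $\sigma$ by $\max(\sigma-\lambda,0)$. Then $\|\hat M-M\|\le2\lambda$, and Weyl's inequality gives $\|\hat M\|_*\le\|M\|_*$. Therefore
$$\|\hat M-M\|_F^2\le\|\hat M-M\|_*\|\hat M-M\|\lesssim m^2\eta^4.$$
Clip the entries to $[-1,1]$ and set the diagonal to zero, which does not increase the error. The fraction of entries with error above $\eta$ is $O_*(\eta^2)$.

The frame is independent of $(M,\hat M)$. By a union bound and Markov's inequality, except with probability $O_*(\eta)$:

- no such entry lies in $J\times J$;
- at most $\eta m$ items $j\in R$ have such an entry in $I\times\{j\}$.

Theorem 3.3 now gives
$$\|\hat p-p\|_\infty\lesssim\eta^{1/8},\qquad\frac1m\sum_{j\in R}\|\hat z_j-(z_j-z_a)\|_\infty\lesssim\eta^{1/8}.\tag{18}$$

**Step 2: Every item.** Fix $r\in[k]$ and $d\in\{1,2\}$. For each good frame with the given item $a$, choose weights on its set $J$ that represent $(-\partial_r)^d$ at $a$. Let $w\in\mathbb R^R$ be their average.

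Given $a$, any other reference item lies in $J$ with probability at most $m_2/m$. So (16) gives
$$\|w\|_\infty\le2Km_2/m.\tag{19}$$
For all $s\in[k]$ and $|u|\le2B$, regularity gives
$$\sum_{j\in R}w_j\,\tau\bigl(u-(z_{js}-z_{as})\bigr)=\mathbf 1_{s=r}\,\tau^{(d)}(u)+O_*(\eta^{1/8}).\tag{20}$$

We can compute a vector with the same two properties. For any $w$ satisfying (19), substituting $\hat z_{js}$ for $z_{js}-z_{as}$ changes the left side of (20) by $O_*(\eta^{1/8})$, by (18). Make this substitution, and minimize the largest error in (20) subject to (19), with $s\in[k]$ and $u$ in an $\eta$-grid of $[-2B,2B]$. This is a linear program with value $O_*(\eta^{1/8})$. The functions involved are $O_*(1)$-Lipschitz in $u$, so its solution satisfies (20) for all $u$.

For this solution and every $i\in[n]$,
$$\sum_jw_jM_{ij}=p_r\tau^{(d)}(z_{ir}-z_{ar})+O_*(\eta^{1/8}).$$
By (17) and (19), $\sum_jw_jA^{(2)}_{ij}$ estimates the left side to within $O_*(\beta)$.

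The main term for $d=2$, divided by the main term for $d=1$, is $-2t(z_{ir}-z_{ar})$. The denominator is $\gtrsim1$. Clipping and inverting $t$, we obtain every $z_{ir}-z_{ar}$ to within $O_*(\eta^{1/8})$.

**Step 3: Arbitrary accuracy.** Let $\theta^*$ list the numbers $z_{ir}-z_{ar}$ for $i\ne a$, together with the $p_r$. Regard $M=M(\theta)$ as a function of these unconstrained coordinates. Steps 1 and 2 give a point $\theta_0$ with $\|\theta_0-\theta^*\|_\infty\lesssim\eta^{1/8}$.

For a direction $v$, the derivative $DM(\theta^*)v$ is the matrix $E$ of Theorem 3.4. Here $\alpha_{ir}=p_rv_{ir}$, and $\Delta$ consists of the coordinates of $v$ that correspond to $p$. Bound the maximum in that theorem by a sum, and average over the good frames with the given $a$. Two distinct reference items other than $a$ both lie in $J$ with probability at most $(m_2/m)^2$, and $E_{ll}=0$. So (16) gives
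$$|\alpha_{ir}|+|\Delta_r|\lesssim\frac1m\sum_{l\in R}\bigl(|E_{il}|+|E_{al}|\bigr)+\frac1{m^2}\sum_{j,l\in R}|E_{jl}|.$$

For a coordinate $x$ of $\theta$, let $i(x)$ be its item, with $i(x)=a$ for a mixing probability. We have shown that, for some $K'=(HL)^c$,
$$|v_x|\le\max_{W\in K'\mathcal W_{i(x)}}\langle W,DM(\theta^*)v\rangle\qquad\text{for all }v.$$
By the separating hyperplane theorem, some $W\in K'\mathcal W_{i(x)}$ satisfies $DM(\theta^*)^\top W=e_x$.

The first two derivatives of $\tau$ are bounded on $\mathbb R$. So, for $W\in K'\mathcal W_i$ and $\theta,\theta'$ within $\ell_\infty$-distance $1$ of $\theta^*$,
$$\|(DM(\theta)-DM(\theta'))^\top W\|_1\le CkK'\|\theta-\theta'\|_\infty.$$
Let $\mathcal B$ be the $\ell_\infty$-ball about $\theta^*$ of radius $1/(16CkK')$. On $\mathcal B$, the right side is at most $1/8$. The radius is $\gtrsim1$, so $\theta_0\in\mathcal B$.

A linear program therefore finds, for each $x$, a matrix $W_x\in K'\mathcal W_{i(x)}$ with $\|DM(\theta_0)^\top W_x-e_x\|_1\le1/8$. It follows that
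$$\|DM(\theta)^\top W_x-e_x\|_1\le1/4\qquad\text{for all }\theta\in\mathcal B.\tag{21}$$
The matrices $W_x$ do not depend on the third batch. By (17), $\langle W_x,A^{(3)}-M(\theta^*)\rangle=O_*(\beta)$ for all $x$.

Now iterate
$$\theta_{s+1}=\theta_s+\bigl(\langle W_x,A^{(3)}-M(\theta_s)\rangle\bigr)_x.$$
If $\theta_s\in\mathcal B$, integrating (21) along the segment from $\theta^*$ to $\theta_s$ gives
$$\|\theta_{s+1}-\theta^*\|_\infty\le\tfrac14\|\theta_s-\theta^*\|_\infty+O_*(\eta^4\varepsilon).$$
The iterates thus stay in $\mathcal B$. After $\lceil\log(4/\varepsilon)\rceil$ steps, the error is at most $\varepsilon/2$. Subtracting coordinates gives all score differences to within $\varepsilon$.

**Failure probability and running time.** The frame and Theorem 3.3 contribute at most $\delta/4$ to the failure probability. Step 1 contributes a further $O_*(\eta)$. The at most $4nk$ uses of (17) contribute at most $4nk(nH)^{-3}$. The total is less than $\delta$.

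Algorithm 1 solves linear algebra problems of size $H^{O(1)}$ and then does $H^{O(1)}$ work per reference item. The thresholding step and the linear programs have size $(nH)^{O(1)}$. This proves the bound on the running time. ∎

### B.2 Proof of Corollary 4.3

Fix $V\subset R$ with $|V|=s-2$, and condition on its scores. For $i\notin V$, put
$$c'_{ir}=c_{ir}+\tfrac12\sum_{l\in V}c_{lr},\qquad z'_{ir}=\tfrac12\log c'_{ir}.$$
Offer the slate $\{i,j\}\cup V$. Record $Y=1$ if $i$ is chosen, $Y=-1$ if $j$ is chosen, and $Y=0$ otherwise. Then
$$\mathbb EY=\sum_rp_r\frac{c'_{ir}-c'_{jr}}{c'_{ir}+c'_{jr}}=\sum_rp_r\tanh(z'_{ir}-z'_{jr}).$$

The scores $z'$ are bounded by $B+\log s$. Since $dz_{ir}/dz'_{ir}=c'_{ir}/c_{ir}\le se^{4B}$, they satisfy Assumption 1 on $R\setminus V$ with density bound $se^{4B}\phi$. The corresponding value of $H$ is $(sH)^{O(1)}$.

The proof of Theorem 4.1 uses only that $|Y|\le1$ and $\mathbb EY=M_{ij}$. It therefore recovers $p$ and the differences of $z'$ to any prescribed accuracy $\varepsilon'$. Run it with failure probability $\delta/2$, and let $(a,b,I,J)$ be its frame.

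For $l\in V$ and $j\in J\setminus\{a\}$, the probability of choosing $l$ from $\{a,j\}\cup V$ is
$$\sum_rx_{lr}\bigl(1-\tanh(z'_{jr}-z'_{ar})\bigr),\qquad x_{lr}=\frac{p_rc_{lr}}{2c'_{ar}}.$$
Offer each of these slates $C\log(sH)/\varepsilon'^2$ times. By Hoeffding's inequality, all these probabilities are estimated to within $\varepsilon'$, except with probability $\delta/2$. The frame is drawn before any data are seen, so the design is non-adaptive.

By (8), least squares recovers each $x_{lr}$ to within $(sH)^{O(1)}\varepsilon'$. To the same order, we obtain $c_{lr}/c'_{ar}$ for $l\in V$, and then
$$\frac{c_{ir}}{c'_{ar}}=e^{2(z'_{ir}-z'_{ar})}-\frac12\sum_{l\in V}\frac{c_{lr}}{c'_{ar}}\qquad\text{for }i\notin V.$$
All these ratios are at least $e^{-4B}/s$. Taking logarithms, and choosing $\varepsilon'=\varepsilon/(sH)^C$, gives all score differences to within $\varepsilon$. ∎
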